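\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
The dissipativity approach to compositional abstraction requires the coupling matrix to map abstract internal outputs exactly into abstract internal inputs. We ask how large this makes the local finite Markov decision processes. Suppose that internal signals are scalar, that each output is discretized by $n$ points, and that the coupling matrix has at most $d$ nonzero entries per row and column. Uniform grids can then require $n^d$ internal inputs per subsystem. We show that, for large $n$, the best exponent is governed by the expansion of sets of about $\log\log n$ subsystems. First, for algebraically independent gains, we bound the exponent below by a fractional expansion ratio at scale $(\log\log n)^{1+o(1)}$, for all choices of points and all network sizes. Second, for independent bounded gains with bounded densities, we construct points that attain this ratio at scale $c\log\log n$, with failure probability $\mathrm e^{-\sqrt{\log n}}$ per subsystem. Both bounds hold up to an arbitrarily small error in the exponent. For thermal networks with random conductances, the exponent is $1$ on rings and square tori. It is $d-1$ on random $d$-regular graphs with at least $(\log\log n)^{1+o(1)}$ rooms, although the same storage functions certify all these networks.
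\end{abstract}

\title[Size of Exactly Interconnected Finite Markov Decision Processes]{From Small-Set Expansion to the Size of Exactly Interconnected Finite Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Compositional abstraction replaces a network of stochastic control systems by one finite Markov decision process (MDP) per subsystem. This is useful when the local MDPs are small. Each of them stores a transition matrix for every pair of an external and an internal input, so its size is proportional to that of its internal input set $\hat W_i$.

Lavaei, Soudjani, and Zamani \cite{LSZ18} construct such abstractions by dissipativity theory, for subsystems coupled through an arbitrary \emph{real} matrix $M=(m_{ij})$. Their main condition is a matrix inequality, which can hold regardless of the number of subsystems. They also need the abstract network to be well posed. In terms of the abstract internal output sets $\hat Y_j$, this means that
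\begin{equation}\label{eq:exact}
M\prod_{j=1}^N\hat Y_j\subseteq\prod_{i=1}^N\hat W_i .
\end{equation}
The inclusion is regarded as unrestrictive in \cite[Remark 4.4]{LSZ18}, since the finite sets $\hat W_i$ can be enlarged until it holds. We ask how much they must be enlarged. The gains in the example of \cite{LSZ18} are all equal, and $n$ cells per subsystem then require $O(n)$ internal inputs. With $d$ unrelated gains in a row, the cell midpoints require $n^d$. However, the representative point of a cell may be placed anywhere in it, and one can try to place the points so that many sums coincide.

Finite abstractions of stochastic systems go back to \cite{APLS08}. The dynamic Bayesian networks of \cite{SAM15} index each local table by all joint states of the neighbors, which corresponds to the size $n^d$. Other schemes give up exactness and round the internal signals, at the price of an additional error term \cite{LSZ20,SJZG21}. We know of no earlier estimate of the least size allowed by \eqref{eq:exact}, and hence of no result showing when such rounding is needed.

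The closest mathematical results concern sums of dilates and interference alignment. For an $n$-element set $A$, the least size of $A+\lambda A$ is of order $n$ when $\lambda$ is algebraic \cite{CL25}. For transcendental $\lambda$ it is $n\exp(\Theta(\sqrt{\log n}))$, by a construction of Konyagin and {\L}aba \cite{KL06} and a theorem of Conlon and Lim \cite{CL22}. Monomials in the gains are used in \cite{CJ08,MOMK14,NW12} to align signals at several receivers at once. For linear alignment schemes, Li and \"Ozg\"ur \cite{LO16} bound the rate at which the loss vanishes. For a fixed network, these results point to the size $n^{1+o(1)}$. We show that the size can be larger by a power of $n$ once the network is allowed to grow, even very slowly.

Our bounds assume scalar internal signals and at most $d$ nonzero entries in each row and column of $M$. They involve a number $\beta_k\in[1,d]$ that depends only on the zero pattern of $M$. For a vertex-transitive network, $\beta_k$ is the least ratio $|\Gamma(S)|/|S|$ over sets $S$ of at most $k$ subsystems, where $\Gamma(S)$ consists of the subsystems that receive a signal from $S$. Fix $\eps>0$, let $n$ be large, and put $\ell=\log\log n$. If the gains are algebraically independent, then every choice of points satisfies
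\[
\max_i|\hat W_i|\ge n^{\beta_K-\eps},\qquad K=\ell(\log\ell)^{c_1}
\]
(Theorem~\ref{thm:lower}). If the gains are independent and bounded, with bounded densities, then one can choose a point in each of $n$ equal cells so that
\[
|\hat W_i|\le n^{\beta_k+\eps},\qquad k=c_2\ell,
\]
with failure probability at most $\mathrm e^{-\sqrt{\log n}}$ for each $i$ (Theorem~\ref{thm:upper}). No constant depends on $N$. Both results cover symmetric and skew-symmetric couplings, which are common in dissipativity theory.

The scales $k$ and $K$ differ by a power of $\log\ell$, and we do not close this gap. The two exponents nevertheless agree, up to an arbitrarily small error, on the networks of our case study. They equal $1$ on rings and square tori, and $d-1$ on random $d$-regular graphs with $N\ge\ell^{1+o(1)}$. In the latter case, moving the representative points saves only one of the $d$ factors of $n$. The results are asymptotic in $n$, and we do not propose the construction as a numerical method.

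\section{Interconnected Stochastic Control Systems}

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, $L:=\log n$, and $\ell:=\log L$. Sums and scalar multiples of sets are taken elementwise. For $p\in\R^N$ and $S\subseteq[N]$ we put $p(S)=\sum_{i\in S}p_i$. A maximum over the empty set is $0$. Shannon entropy is denoted by $\Ent$.

\subsection{Subsystems and Their Finite Markov Decision Processes}
Consider the subsystems
\[
\Sigma_i:\quad x_i^+=f_i(x_i,\nu_i,w_i,\varsigma_i),\qquad y_i=x_i\in[0,1],\qquad i\in[N],
\]
with external inputs $\nu_i$, noises $\varsigma_i$, and internal inputs $w=My$. Divide $[0,1]$ into $n$ intervals of length $1/n$, called \emph{cells}. A \emph{grid} is a set $\hat Y_i$ containing exactly one point of each cell. Let $\Pi_i$ send each cell to that point. The finite MDP of \cite[Theorem 2.2]{LSZ18} is
\[
\widehat\Sigma_i:\quad \hat x_i^+=\Pi_i\big(f_i(\hat x_i,\hat\nu_i,\hat w_i,\varsigma_i)\big),\qquad \hat w_i\in\hat W_i .
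\]
The error bounds in \cite[Section 5]{LSZ18} depend only on the width of the cells, so they hold for all grids. Put $\Nb_i=\{j:m_{ij}\ne0\}$. The smallest sets satisfying \eqref{eq:exact} are
\begin{equation}\label{eq:W}
\hat W_i:=\sum_{j\in\Nb_i}m_{ij}\hat Y_j ,
\end{equation}
and $\hat W_i$ has this meaning from now on.

\subsection{Coupling Matrices}
Throughout, $d\ge2$, $M\neq0$, and every row and column of $M$ has at most $d$ nonzero entries. We put $\Delta:=2d$. The nonzero entries are written as
\[
m_{ij}=\pm\lambda_{e(i,j)},\qquad\text{where $e(i,j)=e(i',j')$ only if $\{i,j\}=\{i',j'\}$.}
\]
We call $e(i,j)$ a \emph{link} with \emph{ends} $i$ and $j$, and $\lambda_e$ its \emph{gain}. The set of links is denoted by $E$. Any matrix can be written in this way with one link per nonzero entry. In a symmetric or skew-symmetric matrix, $m_{ij}$ and $m_{ji}$ may share a link. Each subsystem is an end of at most $\Delta$ links, and $\mathrm{dist}$ denotes the distance in the graph on $[N]$ formed by the links.

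The lower and upper bounds use the following assumptions, respectively.

\begin{assumption}\label{as:generic}
The gains $\lambda_e$, $e\in E$, are algebraically independent over $\Q$.
\end{assumption}

\begin{assumption}\label{as:random}
For some $b\ge1$, the gains are independent random variables in $[-b,b]$ with densities bounded by $b$.
\end{assumption}

Assumption~\ref{as:random} implies Assumption~\ref{as:generic} almost surely. Under Assumption~\ref{as:generic}, the nonzero entries of a row are linearly independent over $\Q$. Hence the midpoint grids give $|\hat W_i|=n^{|\Nb_i|}$.

\section{Expansion Ratios}

This section introduces the quantity that appears in both bounds. For $S\subseteq[N]$, let $\Gamma(S)=\{i:\Nb_i\cap S\ne\emptyset\}$.

\begin{definition}\label{def:beta}
Let $k\ge1$. A \emph{fractional $k$-cover} assigns weights $\omega_S\ge0$ to the sets $S\subseteq[N]$ with $1\le|S|\le k$, so that $\sum_{S\ni j}\omega_S\ge1$ for every $j$. The \emph{fractional expansion ratio} and the \emph{expansion ratio} at scale $k$ are
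\[
\beta_k:=\min_{\omega}\max_{i}\sum_{S:\,i\in\Gamma(S)}\omega_S,
\qquad
\phi_k:=\min_{1\le|S|\le k}\frac{|\Gamma(S)|}{|S|},
\]
where $\omega$ ranges over the fractional $k$-covers.
\end{definition}

The ratio $\beta_k$ is nonincreasing in $k$, with $\beta_1\le d$ and $\beta_N=1$. We need the following further properties.

\begin{lemma}\label{lem:beta}
Let $k\geq1$ be an integer.
\begin{itemize}
\item[(i)] There are a probability vector $p\in\R^N$ and a vector $q\ge0$ with $q([N])=\beta_k$ such that $q(S)\le p(\Gamma(S))$ whenever $|S|\le k$.
\item[(ii)] One has $\beta_k\ge\phi_k$. Equality holds if a transitive group of permutations of $[N]$ preserves the zero pattern of $M$.
\item[(iii)] If every row and column has exactly $d$ nonzero entries, then $\beta_k\le d-1+1/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is linear programming duality. For (ii), every fractional $k$-cover satisfies
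\[
\sum_i\sum_{S:\,i\in\Gamma(S)}\omega_S=\sum_S\omega_S|\Gamma(S)|\ge\phi_k\sum_S\omega_S|S|\ge\phi_kN .
\]
In the transitive case, equal weights on the images of a minimizing set attain $\phi_k$.

For (iii), K\"onig's theorem gives permutations $\pi_1,\pi_2$ such that $\pi_1(i)$ and $\pi_2(i)$ are distinct members of $\Nb_i$. Consider the cycles of $\pi_2\pi_1^{-1}$. Give weight $1$ to each cycle of length at most $k$, and weight $1/k$ to each arc of $k$ consecutive elements of a longer cycle. Every $j$ is covered with weight exactly $1$. The sets meeting $\{\pi_1(i),\pi_2(i)\}$ have total weight at most $1+1/k$, and the other members of $\Nb_i$ add at most $d-2$.
\end{proof}

\section{Lower Bounds for Interconnected Abstractions}

Under Assumption~\ref{as:generic}, abstract outputs can be expanded in monomials of the gains. Multiplication by $m_{ij}$ then shifts the exponents by the unit vector $\mathbf e_{ij}\in\Z^E$ of the link $e(i,j)$. We first prove an expansion inequality for sets of exponents, and then transfer it to the sets $\hat W_i$ by means of entropy.

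\subsection{Sets of Exponents}
Let $\mathsf U_1,\ldots,\mathsf U_N\subseteq\Z^E$ have at most $R$ elements each, where $R\ge1$, and put
\[
\mathsf V_i:=\bigcup_{j\in\Nb_i}(\mathsf U_j+\mathbf e_{ij}).
\]
Define a bipartite graph $\mathcal H$ with \emph{output vertices} $(j,s)$, $s\in\mathsf U_j$, and \emph{input vertices} $(i,s)'$, $s\in\mathsf V_i$. Whenever $m_{ij}\ne0$, join $(j,s)$ to $(i,s+\mathbf e_{ij})'$. The two entries of a vertex $z$ are its \emph{site} $v(z)\in[N]$ and its \emph{exponent} $s(z)\in\Z^E$. All degrees in $\mathcal H$ are at most $d$, and each site carries at most $R_1:=(d+1)R$ vertices.

A \emph{half-space} is a set $\{z:s_e(z)\le a\}$ with $e\in E$ and $a\in\Z$. An edge leaving it must use the link $e$. The output vertex of such an edge is sited at an end of $e$ and has no other edge using $e$. Hence at most $2R\le R_1$ edges leave a half-space. The next lemma finds balanced half-spaces by a parity argument.

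\begin{lemma}\label{lem:half}
Let $Z$ be a nonempty set of vertices in one component of $\mathcal H$, and suppose that no site carries more than half of $Z$. Then some half-space and its complement each contain at least $|Z|/(4\Delta)$ members of $Z$.
\end{lemma}

\begin{proof}
Let $\mathbf u_1,\ldots,\mathbf u_N$ be the standard basis of $\mathbb F_2^N$. Define a homomorphism $\partial:\Z^E\to\mathbb F_2^N$ by $\partial\mathbf e_{ij}=\mathbf u_i+\mathbf u_j$. Every vector in its image has even weight. The vector $\partial s(z)+\mathbf u_{v(z)}$ does not change along an edge of $\mathcal H$. It therefore has a constant value $\mathbf c$ on $Z$, and $\mathbf c$ has odd weight.

Suppose that the conclusion fails, and let $\bar s_e\in\Z$ be a median of $s_e$ on $Z$. Then fewer than $|Z|/(2\Delta)$ members of $Z$ have $s_e\ne\bar s_e$. Fix a site $v$. Fewer than half of the members of $Z$ differ from $\bar s$ on a link with end $v$, and at most half have site $v$. Choose $z\in Z$ with neither property. Then $(\partial\bar s)_v=(\partial s(z))_v=\mathbf c_v$. Since $v$ was arbitrary, $\partial\bar s=\mathbf c$, which contradicts parity.
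\end{proof}

We use this lemma twice. Its first use removes the dependence on $N$, and follows the construction of tree-partitions in \cite{DO95,Woo09}.

\begin{lemma}\label{lem:pieces}
For every integer $a\ge1$ there are $a$ partitions of the vertices of $\mathcal H$ with the following properties. Each piece lies in one component and has at most $(64\Delta^4R_1)^a$ vertices. Each edge joins different pieces in at most one of the partitions.
\end{lemma}

\begin{proof}
We may assume that $\mathcal H$ is connected. Put $\Lambda=32\Delta^3R_1$. We recursively process pairs $(P,Z)$, where $P$ is a connected set of vertices, $\emptyset\ne Z\subseteq P$, and $|Z|\le\Lambda$. Initially $P$ is the whole vertex set and $Z$ is a single vertex.

Let $Z'$ be the set of neighbors of $Z$ in $P$, so that $|Z'|\le\Delta\Lambda$. Start with the partition $\{P\}$. While some part contains more than $\Lambda/2$ members of $Z'$, split it by applying Lemma~\ref{lem:half} to those members. This is allowed because $\Lambda/2\ge2R_1$. Each part so created contains at least $\Lambda/(8\Delta)$ members of $Z'$, so there are at most $8\Delta^2$ splits. The edges between different parts thus have at most $16\Delta^2R_1=\Lambda/(2\Delta)$ endpoints. These endpoints and $Z$ form the \emph{bag} $B$ of the pair, and $|B|\le2\Lambda$.

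Each component $P'$ of $P\setminus B$ lies in one part. Its vertices adjacent to $B$ form a nonempty set $Z''$ of size at most $\Lambda/2+\Delta\cdot\Lambda/(2\Delta)=\Lambda$. We process $(P',Z'')$ and make its bag a child of $B$.

The bags partition the vertices and form a rooted tree, in which each bag has at most $2\Lambda\Delta$ children. Every edge of $\mathcal H$ lies within a bag or joins a bag to a child. For each residue modulo $a$, cut the tree just below all depths with that residue, and take the union of the bags in each remaining subtree. Such a union has at most $2\Lambda\sum_{t<a}(2\Lambda\Delta)^t\le(2\Lambda\Delta)^a$ vertices. Each edge is cut for at most one residue.
\end{proof}

Within a piece, we will locate a vertex by asking $O(\log R)$ questions. We need to stop the questions at a random time whose law is nearly the same for adjacent vertices. The next lemma provides such a time. It adapts the exponential mechanism \cite{MT07} and the dyadic search used for interior points in differential privacy \cite{BNSV15}.

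\begin{lemma}\label{lem:stop}
Let $\eps\in(0,1)$, let $r\ge1$ be an integer, and put
\[
T=2^r-1,\qquad\alpha=\tfrac12\log(1+\eps/4),\qquad\rho=6+6\alpha^{-1}\log(2r+1).
\]
To each nondecreasing $F:\{0,\ldots,T\}\to\R$ with $F(0)=0$ and $F(T)=\rho$, one can assign a probability distribution $\mu_F$ on $[T]$ such that
\begin{itemize}
\item[(i)] $\mu_F(t)>0$ only if $F(t)>1$ and $F(t-1)<\rho-1$;
\item[(ii)] $\|F-F'\|_\infty\le1$ implies $\|\mu_F-\mu_{F'}\|_1\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in[T]$, let $\tau$ be the largest power of $2$ dividing $t$, and define
\begin{align*}
\mathrm{sc}_F(t)&=\min\big\{F(t),\ \rho-F(t-1),\ F(t+\tau-1)-F(t-\tau)-\rho/2\big\},\\
\psi_F(t)&=\big(\mathrm e^{\alpha(\mathrm{sc}_F(t)-1)}-1\big)_+ .
\end{align*}
For a fixed $\tau$, the intervals $[t-\tau,t+\tau-1]$ are disjoint, so $F$ increases by more than $\rho/2$ on at most one of them. Thus $\psi_F$ is nonzero at no more than $r$ points.

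Next we find a point with score at least $\rho/6$. Start at $t=2^{r-1}$. Move to $t+\tau/2$ if $F(t)<\rho/6$, and to $t-\tau/2$ if $F(t-1)>5\rho/6$. Each move halves $\tau$ and preserves the inequalities $F(t-\tau)<\rho/6$ and $F(t+\tau-1)>5\rho/6$. These inequalities exclude both moves when $\tau=1$. Hence the search stops, and at that point $\mathrm{sc}_F(t)\ge\rho/6$. Consequently $\|\psi_F\|_1\ge2r$.

Put $\mu_F=\psi_F/\|\psi_F\|_1$. Then (i) holds. If $\|F-F'\|_\infty\le1$, the scores differ by at most $2$, so $1+\psi_F$ and $1+\psi_{F'}$ agree within a factor $\mathrm e^{2\alpha}=1+\eps/4$. Summing over the two supports gives
\[
\|\psi_F-\psi_{F'}\|_1\le\tfrac\eps4\big(\|\psi_F\|_1+2r\big)\le\tfrac\eps2\|\psi_F\|_1 .
\]
Since $\|\mu_F-\mu_{F'}\|_1\le2\|\psi_F-\psi_{F'}\|_1/\|\psi_F\|_1$, part (ii) follows.
\end{proof}

We can now show that the expansion of sets of about $\log R$ subsystems controls systems of $R$ exponents per subsystem.

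\begin{proposition}\label{prop:lift}
For $\eps\in(0,1)$ there are $c_0$ and $R_0$, depending only on $d$ and $\eps$, such that the following holds for $R\ge R_0$. Suppose that $p,q\in\R^N_{\ge0}$ satisfy $q(S)\le p(\Gamma(S))$ whenever $|S|\le K_0:=(\log R)(\log\log R)^{c_0}$. Then
\[
\sum_jq_j|\mathsf U_j|\le(1+2d\eps)\sum_ip_i|\mathsf V_i| .
\]
\end{proposition}

\begin{proof}
We first attach to every vertex $z$ a probability distribution $\pi_z$ on a finite set of labels, such that
\begin{itemize}
\item[(a)] $\|\pi_z-\pi_{z'}\|_1\le2\eps$ whenever $z$ and $z'$ are adjacent;
\item[(b)] the vertices giving positive mass to any one label occupy at most $K_0$ sites.
\end{itemize}

Apply Lemma~\ref{lem:pieces} with $a=\lceil2/\eps\rceil$, and fix a piece $P$ of one partition. We build a decision tree that finds the site of an unknown vertex $z\in P$. At a given node, let $Z\subseteq P$ be the nonempty set of vertices consistent with the previous answers.
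\begin{itemize}
\item If a site $u$ carries more than half of $Z$, ask whether $v(z)=u$, and stop if the answer is yes.
\item Otherwise, ask whether $z$ lies in the half-space given by Lemma~\ref{lem:half}, and let $u$ be an end of the link defining it.
\end{itemize}
In both cases we call $u$ the \emph{location} of the node. Each answer that does not stop the search multiplies $|Z|$ by at most $1-1/(4\Delta)$. Every path therefore contains at most $1+4\Delta a\log(64\Delta^4R_1)$ questions. Let $T=2^r-1$ be the least number of this form that is at least this bound, and take $\rho$ from Lemma~\ref{lem:stop}.

For $z\in P$, let $F_z(t)$ be the maximum of $(\rho-\mathrm{dist}(v(z),u))_+$ over the locations $u$ of the first $t$ questions on the path of $z$, using the whole path if it is shorter. The last question is located at $v(z)$, so $F_z(T)=\rho$. Draw $t$ from $\mu_{F_z}$, and take the $t$-th node of the path as the label of $z$. This node exists by Lemma~\ref{lem:stop}(i).

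Let $z,z'\in P$ be adjacent, and suppose that their paths share exactly $t_0$ questions. At question $t_0$, either their answers differ or both searches stop. In either case both sites are within distance $1$ of the location of that question. Hence $F_z(t)$ and $F_{z'}(t)$ lie in $[\rho-1,\rho]$ for $t\ge t_0$. For $t\le t_0$, they differ by at most $\mathrm{dist}(v(z),v(z'))\le1$. By Lemma~\ref{lem:stop}, the two laws of $t$ are within $\eps$ of each other, and both are supported on $[t_0]$, where the paths coincide. The two label distributions are thus within $\eps$.

If $z$ gives positive mass to a node, then $F_z(t)>1$ at the corresponding time. So $v(z)$ is within distance $\rho$ of one of the at most $T$ locations on the path up to and including that node. This leaves at most $T\Delta^{\rho+1}$ possible sites. Since $T=O(\log R)$ and $\Delta^{\rho+1}=(\log\log R)^{O(1)}$, this number is at most $K_0$ for suitable $c_0$ and $R_0$.

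Use disjoint label sets for all pieces of all partitions, and let $\pi_z$ be the average of the $a$ distributions of $z$. Then (b) holds. Each edge is cut at most once, so adjacent vertices have distributions within $\eps+2/a\le2\eps$. This proves (a).

For a label $\mathsf l$, put $f_{\mathsf l}(j)=\sum_{s\in\mathsf U_j}\pi_{(j,s)}(\mathsf l)$. By (b), the hypothesis applies to the sets $\{j:f_{\mathsf l}(j)>u\}$ with $u>0$. Integration over $u$ gives
\begin{equation}\label{eq:layer}
\sum_jq_jf_{\mathsf l}(j)\le\sum_ip_i\max_{j\in\Nb_i}f_{\mathsf l}(j).
\end{equation}
For $j\in\Nb_i$, distinct output vertices at site $j$ are adjacent to distinct input vertices at site $i$. Letting $z$ run over the input vertices at site $i$, we obtain
\begin{align*}
\sum_{\mathsf l}\max_{j\in\Nb_i}f_{\mathsf l}(j)
&\le\sum_z\sum_{\mathsf l}\max_{z'\sim z}\pi_{z'}(\mathsf l)\\
&\le\sum_z\Big(1+\sum_{z'\sim z}\|\pi_{z'}-\pi_z\|_1\Big)\le(1+2d\eps)|\mathsf V_i| .
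\end{align*}
Since $\sum_{\mathsf l}f_{\mathsf l}(j)=|\mathsf U_j|$, summing \eqref{eq:layer} over $\mathsf l$ completes the proof.
\end{proof}

\subsection{Internal Input Sets}
A set of $n$ outputs may involve very many monomials, each carrying little entropy. The next lemma shows that small entropies nearly add. It will allow us to keep only $O(\log n)$ exponents per subsystem.

\begin{lemma}\label{lem:entropy}
For $\eps\in(0,1)$ there is $\eta=\eta(d,\eps)\in(0,1)$ with the following property. If $\xi_1,\ldots,\xi_d$ are independent, finitely supported random elements of an abelian group with $\Ent(\xi_j)\le\eta$, then
$\Ent(\sum_j\xi_j)\ge(1-\eps)\sum_j\Ent(\xi_j)$.
\end{lemma}

\begin{proof}
After translation, $0$ is a most likely value of each $\xi_j$. Put $u_j=\PP(\xi_j\ne0)$. Then $u_j\le-\log(1-u_j)\le\Ent(\xi_j)\le\eta$, and hence also $\Ent(\xi_j)\ge u_j\log(1/\eta)$. For $x\ne0$, let $\nu(x)=\sum_j\PP(\xi_j=x)$. Then
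\[
(1-d\eta)\nu(x)\le\PP\Big(\sum_j\xi_j=x\Big)\le d\eta .
\]
The function $\varphi(u)=u\log(1/u)$ increases on $[0,1/\mathrm e]$. It satisfies $\varphi(1-u)\le u$ and $\varphi(\sum_{j=1}^d a_j)\ge\sum_{j=1}^d(\varphi(a_j)-a_j\log d)$. For $d\eta\le1/\mathrm e$, we conclude that
\begin{align*}
\Ent\Big(\sum_j\xi_j\Big)&\ge(1-d\eta)\sum_{x\ne0}\varphi(\nu(x))
\ge(1-d\eta)\sum_j\big(\Ent(\xi_j)-(1+\log d)u_j\big)\\
&\ge(1-d\eta)\Big(1-\frac{1+\log d}{\log(1/\eta)}\Big)\sum_j\Ent(\xi_j).
\end{align*}
It remains to take $\eta$ small.
\end{proof}

We now state the first main result. It does not require the sets $\hat Y_j$ to be grids.

\begin{theorem}\label{thm:lower}
For $\eps\in(0,1)$ there are $c_1$ and $n_0$, depending only on $d$ and $\eps$, such that the following holds for $n\ge n_0$ and $K=\ell(\log\ell)^{c_1}$. Under Assumption~\ref{as:generic}, all finite sets $\hat Y_1,\ldots,\hat Y_N\subseteq\R$ with at least $n$ elements each satisfy
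\[
\max_i|\hat W_i|\ge n^{\beta_K-\eps}
\qquad\text{and}\qquad
\Big(\prod_{i=1}^N|\hat W_i|\Big)^{1/N}\ge n^{\phi_K-\eps}.
\]
\end{theorem}

\begin{proof}
We may assume that $|\hat Y_j|=n$. Choose a basis of the span of $\bigcup_j\hat Y_j$ over the field $\Q(\lambda)$ generated by the gains. Divide it by a common denominator, so that all outputs have coordinates in $\Q[\lambda]$. Let $\mathbb V$ be the $\Q$-span of this basis. By Assumption~\ref{as:generic}, every number $y$ with coordinates in $\Q[\lambda]$ has a unique finite expansion
\[
y=\sum_{s\in\Z^E}y[s]\,\lambda^s,\qquad y[s]\in\mathbb V,\qquad\lambda^s:=\prod_e\lambda_e^{s_e}.
\]
Let $\hat y_j$ be independent and uniform on $\hat Y_j$, and let $\hat w=M\hat y$. Then
\begin{equation}\label{eq:coeff}
\hat w_i[s]=\sum_{j\in\Nb_i}\pm\,\hat y_j[s-\mathbf e_{ij}].
\end{equation}

Order $\Z^E$ lexicographically; this order is translation invariant. Let $h_j(s)$ be the entropy of the conditional law of $\hat y_j[s]$, given the realized coefficients $\hat y_j[s']$ with $s'<s$. This is a random number in $[0,L]$, and it vanishes outside a fixed finite set of exponents. The chain rule gives $\E\sum_sh_j(s)=L$.

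Take $\eta$ from Lemma~\ref{lem:entropy}. If $h_j(s)\ge\eta$, put $g_j(s)=h_j(s)$. Otherwise, put $g_j(s)=\eta$ with probability $h_j(s)/\eta$ and $g_j(s)=0$ with the remaining probability. These choices are made independently given $\hat y$.

Fix $i$ and $s$, and condition on all $\hat y_j[s']$ with $j\in\Nb_i$ and $s'<s-\mathbf e_{ij}$. This determines the coefficients of $\hat w_i$ preceding $s$. The summands in \eqref{eq:coeff} remain independent, with entropies $h_j(s-\mathbf e_{ij})$. If the largest of these entropies is at least $\eta$, then it is an upper bound for every $g_j(s-\mathbf e_{ij})$ and a lower bound for the entropy of the sum. Otherwise, Lemma~\ref{lem:entropy} shows that the entropy of the sum is at least $1-\eps$ times the conditional mean of $\sum_{j\in\Nb_i} g_j(s-\mathbf e_{ij})$. By the chain rule, and since conditioning reduces entropy,
\begin{equation}\label{eq:profile}
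\log|\hat W_i|\ge\Ent(\hat w_i)\ge(1-\eps)\,\E\sum_s\max_{j\in\Nb_i}g_j(s-\mathbf e_{ij}).
\end{equation}

Next put $G_j=\sum_sg_j(s)$, so that $\E G_j=L$. Given the coefficients of $\hat y_j$ preceding $s$, the value $h_j(s)$ is known. The conditional mean of $\sum_{s'>s}h_j(s')$ is at most the entropy of the conditional law of $\hat y_j$, and thus at most $L$. As $g_j(s)\le L$, we get
\[
\E G_j^2=\E\sum_sg_j(s)^2+2\,\E\sum_sh_j(s)\sum_{s'>s}h_j(s')\le3L^2 .
\]
Replace $g_j$ by the zero function whenever $G_j>3L/\eps$. Then \eqref{eq:profile} still holds, and $\E\sum_sg_j(s)\ge(1-\eps)L$. Moreover, $g_j$ is now nonzero at no more than $R:=3L/(\eps\eta)$ exponents.

Since $\log R=\ell+O(1)$, we have $K_0\le K$ for $c_1=c_0+1$ and large $n$. Let $p,q\ge0$ satisfy $q(S)\le p(\Gamma(S))$ for $|S|\le K$. Apply Proposition~\ref{prop:lift} to $\mathsf U_j=\{s:g_j(s)>u\}$, integrate over $u>0$, and take expectations. Together with \eqref{eq:profile}, this yields
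\[
\sum_ip_i\log|\hat W_i|\ge\frac{(1-\eps)^2}{1+2d\eps}\,q([N])\,L .
\]
For the first assertion, take $p,q$ from Lemma~\ref{lem:beta}(i). For the second, take $p_i=1/N$ and $q_j=\phi_K/N$. In both cases $q([N])\le d$, so the theorem follows after decreasing $\eps$.
\end{proof}

\begin{remark}
Theorem 4.2 of \cite{LSZ18} permits an abstract coupling $\hat M\ne M$, provided that $GMH=\hat G\hat M$ for block diagonal matrices $G,\hat G,H$. This freedom does not avoid the bound. Suppose that the concrete internal signals are scalar and that all blocks $G_i$ are nonzero. Well-posedness forces the image under $\hat G_i$ of the $i$-th abstract input set to contain $G_i\sum_jm_{ij}H_j\hat Y_j$. Theorem~\ref{thm:lower} therefore applies whenever $|H_j\hat Y_j|\ge n$ for all $j$, whatever the dimensions of the states.
\end{remark}

\begin{remark}
Fix $n$, the links, and the signs. By the Tarski--Seidenberg theorem, the gains for which the conclusion of Theorem~\ref{thm:lower} fails form a semialgebraic set. This set has measure zero, so it lies in an algebraic hypersurface. The conclusion thus holds on an open dense set of gains, which includes rational points. Their denominators may have to be large, because bounded gains with common denominator $Q$ give $|\hat W_i|=O(Qn)$ on the midpoint grids.
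\end{remark}

\section{Construction of Small Finite Markov Decision Processes}

In this section we turn a fractional cover into grids. We first treat arbitrary gains, with a bound involving local separation constants. We then estimate these constants for random gains. Throughout, $|\lambda_e|\le b$ with $b\ge1$, $\eps\in(0,1)$, and $k\ge1$ is an integer. Implied constants depend only on $d$, $\eps$, and $b$.

\subsection{Arbitrary Gains}
Join two subsystems if they belong to a common set $\Nb_i$. This graph has degrees less than $d^2$. A \emph{cluster} is a nonempty connected set of at most $k$ of its vertices. A cluster containing $j$ is the range of a walk of length $2k$ from $j$, with pauses allowed. Hence $j$ lies in at most $J:=d^{4k}$ clusters.

For a cluster $S$, consider the at most $dk$ variables indexed by the links $e(i,j)$ with $j\in S$. Let $\mathcal P_S(D)$ be the set of polynomials in these variables with total degree at most $D$ and coefficients in $\{0,\ldots,d^D\}$. Let $A_S(D)$ be the set of their values at $\lambda$. Sets of this kind are used in \cite{KL06,MOMK14,NW12}.

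Put $D_0=\gamma k$, where $\gamma=\gamma(d,\eps)$ is a sufficiently large integer. Since $\binom{D_0+dk}{dk}\le(\mathrm e(1+\gamma/d))^{dk}$, we can choose $\gamma$ so that, for all $k$,
\begin{equation}\label{eq:count}
\log|\mathcal P_S(D_0)|\le\binom{D_0+dk}{dk}\log(1+d^{D_0})<(1+\eps)^{D_0}\log2 .
\end{equation}
Let $\sigma_j\in(0,1]$ be the least distance between two distinct members of $A_S(D_0)$, minimized over the clusters $S\ni j$. This number does not depend on $n$.

\begin{proposition}\label{prop:grids}
For every $n\ge3$ there are grids such that, for all $i$,
\[
\log|\hat W_i|\le(1+\eps)\beta_kL+\mathrm e^{O(k)}+O(\ell)+\sum_{j\in\Nb_i}\log\frac1{\sigma_j}.
\]
\end{proposition}

\begin{proof}
Take an optimal fractional $k$-cover $\omega$. Distinct components of a set have disjoint images under $\Gamma$. We may therefore assume that $\omega$ is supported on clusters, and also that $\omega_S\le1$.

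Since $A_S(0)=\{0,1\}$, inequality \eqref{eq:count} gives some $D<D_0$ with $|A_S(D+1)|\le|A_S(D)|^{1+\eps}$. Put $A_S=A_S(D)$. The set $-A_S$ is a translate of $A_S$, so $\sum_{j\in S\cap\Nb_i}m_{ij}A_S$ lies in a translate of $A_S(D+1)$. Hence
\begin{equation}\label{eq:digit}
\Big|\sum_{j\in S\cap\Nb_i}m_{ij}A_S\Big|\le|A_S|^{1+\eps}.
\end{equation}
The size of $A_S$ and the absolute values of its members are bounded by a number $\Xi=\exp(\mathrm e^{O(k)})$.

We use the sets $A_S$ as digits and spread them by random multipliers, as in random subset sums \cite{Lue98}. Put $r_S=\lceil\omega_SL/\log|A_S|\rceil$. Let $\theta_{S,t}$, $1\le t\le r_S$, be independent and uniform on $[0,1]$. For each $j$, define
\[
\mathcal D_j=\prod_{S\ni j}A_S^{r_S},\qquad
\zeta_j(a)=\sum_{S\ni j}\sum_{t=1}^{r_S}\theta_{S,t}\,a_{S,t}\quad(a\in\mathcal D_j).
\]
Then $|\mathcal D_j|\ge n$ and $|\zeta_j|\le B:=J\Xi(1+\log_2n)$.

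Let $\chi_j$ be the fraction of pairs $(a,a')\in\mathcal D_j^2$ with $|\zeta_j(a)-\zeta_j(a')|\le1/n$. If $a\ne a'$, they differ by at least $\sigma_j$ in some coordinate. Conditioning on the other multipliers shows that the pair is counted with probability at most $2/(n\sigma_j)$. Thus $\E\chi_j\le3/(n\sigma_j)$, and the inequality
\begin{equation}\label{eq:pairs}
\chi_j\le\frac{12kJ}{n\sigma_j}
\end{equation}
fails with probability at most $1/(4kJ)$. This event shares multipliers with at most $kJ-1$ of the other such events. Since $\mathrm e\cdot kJ/(4kJ)<1$, the Lov\'asz local lemma \cite{AS16} gives multipliers for which \eqref{eq:pairs} holds for all $j$. Fix such multipliers.

For a cell $I$ and $u\in\R$, let $\Phi(u)$ be the fraction of $a\in\mathcal D_j$ with $\zeta_j(a)+u\in I$. Then $\int\Phi=1/n$ and $\int\Phi^2\le\chi_j/n$. By the Cauchy--Schwarz inequality, the set $\{\Phi>0\}\subseteq[-B,B+1]$ has measure at least $1/(n\chi_j)$. A uniform shift $u\in[-B,B+1]$ therefore makes $\zeta_j(\mathcal D_j)+u$ meet $I$ with probability at least
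\[
\varpi_j:=\frac{\sigma_j}{12kJ(2B+1)}.
\]
Take $1+\lfloor L/\varpi_j\rfloor$ independent shifts. They all miss a given cell with probability less than $1/n$. So there is a set $\mathcal T_j$ of at most this many shifts such that $\zeta_j(\mathcal D_j)+\mathcal T_j$ meets every cell. Choose the grid $\hat Y_j$ inside this set. Then
\[
\hat W_i\subseteq\sum_{S:\,i\in\Gamma(S)}\sum_{t=1}^{r_S}\theta_{S,t}\Big(\sum_{j\in S\cap\Nb_i}m_{ij}A_S\Big)+\sum_{j\in\Nb_i}m_{ij}\mathcal T_j .
\]
At most $dJ$ clusters occur in this sum. By \eqref{eq:digit},
\[
\log|\hat W_i|\le(1+\eps)\big(\beta_kL+dJ\log\Xi\big)+\sum_{j\in\Nb_i}\log|\mathcal T_j| ,
\]
which gives the stated bound.
\end{proof}

\begin{corollary}
For every fixed real matrix $M\ne0$, the minimum of $\max_i|\hat W_i|$ over all grids is $n^{1+o(1)}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
A nonzero row gives $|\hat W_i|\ge n$. For the upper bound, apply Proposition~\ref{prop:grids} with $k=N$, let $n\to\infty$, and then let $\eps\to0$.
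\end{proof}

This corollary is the counterpart for grids of the alignment results in \cite{MOMK14,NW12}, which concern almost every matrix.

\subsection{Random Gains}
Our second main result is uniform in the number of subsystems.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:random} hold and let $\eps\in(0,1)$. There are $c_2>0$ and $n_0$, depending only on $d$, $\eps$, and $b$, with the following property. For $n\ge n_0$ there are events $\mathcal B_1,\ldots,\mathcal B_N$, each of probability at most $\mathrm e^{-\sqrt L}$, and grids depending on the gains, such that
\[
|\hat W_i|\le n^{\beta_{c_2\ell}+\eps}\qquad\text{for every $i$ for which $\mathcal B_i$ does not occur.}
\]
\end{theorem}

\begin{proof}
We claim that every nonzero integer polynomial $P$ of total degree at most $D$ satisfies
\begin{equation}\label{eq:small}
\PP\big(|P(\lambda)|<\tau^D\big)\le2bD\tau,\qquad0<\tau\le1 .
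\end{equation}
This is clear for constants, and we use induction on the number of variables. Let $P$ have degree $a$ in one variable, with leading coefficient $P_1$. Except with probability $2b(D-a)\tau$, we have $|P_1|\ge\tau^{D-a}$. Given the other variables, the chosen one lies within $\tau$ of one of the $a$ complex roots with probability at most $2ba\tau$. Factoring $P$ proves \eqref{eq:small}.

Put $k=\lfloor c_2\ell\rfloor$, with $c_2$ so small that all the quantities $\mathrm e^{O(k)}$ above, including $J$ and the right-hand side of \eqref{eq:count}, are at most $L^{1/4}$. Take $\tau=\mathrm e^{-2\sqrt L}$. Let $\mathcal B_i$ be the event that, for some cluster $S$ meeting $\Nb_i$, two distinct polynomials of $\mathcal P_S(D_0)$ have values less than $\tau^{D_0}$ apart. By \eqref{eq:small}, for large $n$,
\[
\PP(\mathcal B_i)\le dJ\,\mathrm e^{2L^{1/4}}\cdot2bD_0\tau\le\mathrm e^{-\sqrt L}.
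\]
Outside $\mathcal B_i$, we have $\log(1/\sigma_j)\le2D_0\sqrt L=o(L)$ for all $j\in\Nb_i$. Proposition~\ref{prop:grids} now gives $\log|\hat W_i|\le((1+\eps)\beta_k+o(1))L$. Since $\beta_k\le d$, the theorem follows after decreasing $\eps$.
\end{proof}

\begin{remark}
With probability at least $1-N\mathrm e^{-\sqrt L}$, the bound holds for all subsystems at once. For arbitrary $N$, Markov's inequality shows that the fraction of exceptional subsystems exceeds $\mathrm e^{-\sqrt L/2}$ with probability at most $\mathrm e^{-\sqrt L/2}$. Since always $|\hat W_i|\le n^d$, outside this event the geometric mean of the sizes is at most $n^{\beta_{c_2\ell}+2\eps}$ for large $n$.
\end{remark}

\begin{remark}
No such bound holds uniformly over all algebraically independent gains. Take $N=2$, so that $\beta_2=1$, and let $m_{11}m_{22}/(m_{12}m_{21})=1+u$ with $0<u<1/n$. For any grids, put $W=\max_i|\hat W_i|$, $a=m_{12}/m_{11}$, and $A=a\hat Y_2\cup a(1+u)\hat Y_2$. Then $|\hat Y_1+A|\le2W$. The Pl\"unnecke--Ruzsa inequality \cite{TV06} gives $|A+A-A|\le(2W/n)^3n$. This set contains $a(\hat Y_2+u\hat Y_2)$, which has at least $n^2/2$ elements, as one sees by taking the first summand from alternate cells. Hence $W\ge n^{4/3}/3$.
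\end{remark}

\section{Case Study}

We return to the building of \cite[Section 6]{LSZ18}. We now place the rooms on a $d$-regular graph and give each wall its own conductance $m_{ij}=m_{ji}$, drawn independently and uniformly from $[0.2/d,0.4/d]$. With $r_i=\sum_jm_{ij}$ and $w=MT$, the temperatures obey
\[
T_i^+=\mathrm{sat}\big((1-\kappa-0.05\nu_i-r_i)T_i+w_i+0.05T_h\nu_i+\kappa T_e+\varsigma_i\big).
\]
Here $\kappa=0.022$, $\nu_i\in[0,0.6]$, $T_h$ and $T_e$ are the heater and outside temperatures, and $\mathrm{sat}$ is the projection onto $[19,21]$. Rescaling this interval to $[0,1]$ does not change the sizes of the sets \eqref{eq:W}.

The dissipativity conditions hold on every such graph. Take $\nu_i=\hat\nu_i$, and put $z_i=T_i-\hat T_i$ and $\delta=2/n$. With the same noise in both systems,
\[
|z_i^+|\le(1-\kappa-r_i)|z_i|+|w_i-\hat w_i|+\delta .
\]
Convexity of the square, with weights $1-\kappa-r_i$, $r_i$, and $\kappa$, gives
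\[
(z_i^+)^2-z_i^2\le-\kappa z_i^2+\frac{\delta^2}{\kappa}+\frac{(w_i-\hat w_i)^2}{r_i}-r_iz_i^2 .
\]
Thus $z_i^2$ is a stochastic storage function with supply matrix $\mathsf{diag}(1/r_i,-r_i)$. The compositional matrix inequality of \cite{LSZ18} reads $\sum_i(Mz)_i^2/r_i\le\sum_ir_iz_i^2$. It follows from the Cauchy--Schwarz inequality and the symmetry of $M$.

The resulting error bound depends neither on the graph nor on the grids. The size of the finite MDPs depends on both.

\begin{corollary}
Fix $d$ and $\eps\in(0,1)$. There are $c_3,c_4>0$ and $n_0$ such that the following statements hold for $n\ge n_0$. In (i) and (ii), the bound may fail with probability at most $\mathrm e^{-\sqrt{\log n}}$ for each room.
\begin{itemize}
\item[(i)] On a ring ($d=2$) or a square torus ($d=4$) of any size, suitable grids give $|\hat W_i|\le n^{1+\eps}$.
\item[(ii)] On every $d$-regular graph, suitable grids give $|\hat W_i|\le n^{d-1+\eps}$. If $N\le c_3\ell$, they give $|\hat W_i|\le n^{1+\eps}$.
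\item[(iii)] Let $d\ge3$. For a fraction of the $d$-regular graphs on $N$ vertices that tends to $1$ as $N\to\infty$, the following holds almost surely. If $N\ge\ell(\log\ell)^{c_4}$, then all grids satisfy $\big(\prod_i|\hat W_i|\big)^{1/N}\ge n^{d-1-\eps}$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\eps/2$, and note that $k=\lfloor c_2\ell\rfloor\to\infty$. Part (ii) and the case of the ring follow from Lemma~\ref{lem:beta}(iii) and $\beta_N=1$. A torus with at most $k$ rooms has $\beta_k=1$. In a larger torus, a square $S$ of side $a=\lfloor\sqrt k\rfloor$ has $|\Gamma(S)|\le a^2+4a$. Hence $\beta_k\le1+4/a$ by Lemma~\ref{lem:beta}(ii), which proves (i).

By \cite[Theorem 4.16]{HLW06}, there is $\gamma_0=\gamma_0(d,\eps)>0$ such that, with probability tending to $1$, a random $d$-regular graph satisfies $|\Gamma(S)|\ge(d-1-\eps/2)|S|$ for all $|S|\le\gamma_0N$. Apply Theorem~\ref{thm:lower} with $\eps/2$ and take $c_4=c_1+1$. Then $K\le\gamma_0N$ for large $n$, and (iii) follows.
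\end{proof}

With four neighbors per room, the midpoint grids need $n^4$ internal inputs. Optimal placement lowers the exponent to $1$ on the torus, and only to $3$ on a large random regular graph. On the latter graph, the exponent reaches its fixed-network value $1$ only when $\log\log n$ is at least $N^{1-o(1)}$. Before that point, internal input sets of nearly linear size require relaxing the exact interconnection, for example by rounding the internal signals as in \cite{LSZ20,SJZG21}.

\end{document}
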